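# Strong convergence and sharp worst-case residual rates of Bregman forward-backward splitting for relatively cocoercive inclusions in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in(A+B)z$ in a reflexive Banach space, assuming that it has a solution. Here $B$ is maximal monotone and $A$ is cocoercive relative to a strongly coercive kernel $f$ that is bounded, uniformly smooth and uniformly convex on bounded sets. We give a Halpern-type forward-backward algorithm whose outputs converge strongly to the Bregman projection of the starting point onto the solution set. Let $R$ bound the initial Bregman distance, and let $\omega$ bound the increments of $\nabla f$ in terms of the Bregman distance. With step size $\lambda$ and weights chosen from $\omega$ and $R$, the residual after at most $6N$ steps does not exceed
$$\frac{10}{\lambda N}\Big(\sum_{k\geqslant0,\ 2^k\leqslant N}\sqrt{2^k\,\omega(2^{1-2^k}R)}\Big)^2 .$$
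If $\omega(t)/\sqrt t$ is nonincreasing, this bound is optimal up to an absolute constant among deterministic methods using the same resolvent, in the worst case over all spaces and kernels with modulus $\omega$. For moduli of power type, such as that of $\frac12\|\cdot\|^2$ on $L^p$ with $1<p<\infty$, fixed weights give the rate $o(1/N)$.

*Keywords:* maximal monotone operator; Bregman distance; strong convergence; convergence rate; oracle complexity

*MSC 2020:* 47H05, 47J25, 65K15, 90C60

## 1. Introduction

Let $E$ be a real reflexive Banach space, let $A\colon E\to E^*$ be monotone and let $B\colon E\multimap E^*$ be maximal monotone. We consider the problem of finding $z\in E$ with
$$0\in(A+B)z. \tag{1.1}$$
The accuracy of a point $x$ is measured by a *residual*, that is, by the norm of some $v\in(A+B)x$.

In a Hilbert space, Takahashi, Wong and Yao [22] proved strong convergence of the iteration
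$$x_{n+1}=\alpha_nu+(1-\alpha_n)(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n) \tag{1.2}$$
for inverse strongly monotone $A$. Suitably anchored methods have residual $O(1/n)$ in Hilbert spaces, and this order is optimal (see [3], [9], [14], [16], [21]). The rate $o(1/n)$ with weak convergence was obtained in [4].

Kimura and Nakajo [12] proved strong convergence of an anchored forward-backward method in 2-uniformly convex and uniformly smooth spaces. In 2022, Tang, Promkam, Cholamjiak and Sunthrayuth [23] proposed the Bregman scheme
$$\begin{cases}y_n=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(\mathrm{Res}^f_{\lambda B}\circ A^f_\lambda(x_n))\big),\\ x_{n+1}=\nabla f^*\big(\beta_n\nabla f(x_n)+(1-\beta_n)\nabla f(y_n)\big).\end{cases}\tag{1.3}$$
Their Theorem 3.7 asserts, without a rate, that $\{x_n\}$ converges strongly to the Bregman projection of $u$ onto the solution set whenever $A$ is Bregman inverse strongly monotone.

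This hypothesis on $A$ has to be changed: Example 5.1 below contradicts the assertion for every $\lambda>0$. We use instead a relative cocoercivity condition taken from Bùi and Combettes [5], who studied weak convergence. It agrees with the hypothesis of [23] for $f=\frac12\|\cdot\|^2$ on a Hilbert space. In general, it holds exactly when the forward-backward operator is Bregman quasi-nonexpansive for every $B$ (Lemma 2.3).

Further convergence theorems in reflexive spaces can be found in [10]. Pischke and Kohlenbach [18] obtained effective rates of asymptotic regularity and metastability for Bregman iterations, including those of Halpern type. The optimal non-Euclidean residual bounds of [13], [21] concern mappings that are nonexpansive in norm, which Bregman resolvents need not be, while those of [17] concern convex minimization. This leads to the following question.

**Question.** How fast can the residual of a strongly convergent Bregman splitting method decrease, and when is the Hilbert space rate $1/N$ attainable?

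We answer it in terms of a modulus $\omega$ of the kernel (Definition 2.1) and a bound $R$ on the initial Bregman distance. Put
$$\delta_k=2^{1-2^k},\qquad S_N=\sum_{k=0}^{\lfloor\log_2N\rfloor}\sqrt{2^k\omega(\delta_kR)},\qquad \rho(N)=\frac{S_N^2}{N}.\tag{1.4}$$
For the kernels used in the proof in [23] and relatively cocoercive $A$, our algorithm converges strongly to the Bregman projection of $u$. With weights depending on $\omega$ and $R$, its residual is at most $10\rho(N)/\lambda$ (Theorem 3.4).

If $\omega(t)/\sqrt t$ is nonincreasing, no deterministic method using the same resolvent has a better worst-case order over all spaces and kernels with modulus $\omega$ (Theorem 3.8). For such classes, the rate $O(1/N)$ is therefore attainable if and only if
$$\int_0^{R/2}\sqrt{\frac{\omega(t)}{\ln(R/t)}}\,\frac{dt}{t}<\infty.\tag{1.5}$$
When $B=0$, both bounds also hold for the original operator class of [23] (Theorem 4.1).

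The algorithm builds on the recursive regularization of Allen-Zhu [1], which has been applied to monotone problems in [7], [11], [27]. Our analysis of it uses neither symmetry of the distance nor a triangle inequality for it, and the stages are balanced against $\omega$. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [15], with the usual chain of hidden coordinates (see, e.g., [16]) replaced by a weighted forest.

Section 2 contains the preliminary material, and Section 3 the upper and lower bounds. Applications follow in Section 4 and examples in Section 5.

## 2. Preliminaries

By a *kernel* we mean a strongly coercive convex function $f\colon E\to\mathbb R$ which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. These are the properties used in the proof of [23], Theorem 3.7. The Bregman distance $D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$ satisfies
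$$\langle y-q,\nabla f(x)-\nabla f(y)\rangle=D_f(q,x)-D_f(q,y)-D_f(y,x).\tag{2.1}$$
For a nonempty closed convex set $C$, the Bregman projection $P^f_C(u)$ is the unique minimizer of $D_f(\cdot,u)$ on $C$. We write
$$\mathrm{Res}^f_{\lambda B}=(\nabla f+\lambda B)^{-1}\circ\nabla f,\qquad A^f_\lambda=\nabla f^*\circ(\nabla f-\lambda A).$$

We use the following standard facts (see [6], [26] for (F1)–(F3), and [2], Corollary 2.4, for (F4)).

- **(F1)** $\nabla f$ is a bijection with inverse $\nabla f^*$. Both maps are bounded and uniformly continuous on bounded sets.
- **(F2)** For bounded sequences, $D_f(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$.
- **(F3)** If $\{x_n\}$ and $\{D_f(x_n,y_n)\}$ are bounded, then so is $\{y_n\}$.
- **(F4)** A monotone operator $M$ is maximal if and only if $\nabla f+M$ is onto. In that case $(\nabla f+M)^{-1}$ is single-valued.
- **(F5)** If $A\colon E\to E^*$ is monotone and continuous and $B$ is maximal monotone, then $A+B$ is maximal monotone [19]. Hence its zero set is closed and convex, and its graph is sequentially weak-strong closed.

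**Definition 2.1.** Let $X\subset E$ and $R>0$. A *modulus of $f$ on $X$* is a nondecreasing function $\omega\colon(0,R]\to(0,\infty)$ with $\omega(0+)=0$ such that
$$\|\nabla f(p)-\nabla f(x)\|\leqslant\omega(t)\quad\text{whenever } p\in X,\ x\in E,\ D_f(p,x)\leqslant t\leqslant R.\tag{2.2}$$
We put $\omega(0)=0$.

By (F1)–(F3), every kernel has a modulus on every bounded set.

**Definition 2.2.** A mapping $A\colon E\to E^*$ is *relatively cocoercive* with constant $\kappa>0$ if
$$\langle q-y,Ax-Aq\rangle\leqslant\kappa D_f(y,x)\quad\forall\,x,y,q\in E.\tag{2.3}$$

This is the condition in [5], Proposition 2.1 (i), required at all points $q$ rather than only at solutions. As in [5], it holds in the following cases.

(a) $A=\nabla\varphi$ with $\varphi$ convex and $D_\varphi\leqslant\kappa D_f$. This follows from (2.1) for $\varphi$, and it includes $A=0$.

(b) $\langle x-q,Ax-Aq\rangle\geqslant\beta\|Ax-Aq\|^2$ and $D_f(y,x)\geqslant\frac\mu2\|y-x\|^2$ for all $x,y,q$, where $\beta,\mu>0$. The left side of (2.3) is then at most $\|x-y\|^2/(4\beta)$, so we may take $\kappa=1/(2\beta\mu)$.

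Recall that $A$ is *Bregman inverse strongly monotone* if $\langle A^f_1x-A^f_1y,Ax-Ay\rangle\geqslant0$ for all $x,y$. For $f=\frac12\|\cdot\|^2$ on a Hilbert space, maximizing over $y$ in (2.3) shows that this property is equivalent to (2.3) with $\kappa=\frac12$.

**Lemma 2.3.** *Let $f$ be a kernel and $\gamma=1/\kappa$. Then (2.3) holds if and only if*
$$D_f(q,\mathrm{Res}^f_{\gamma B}\circ A^f_\gamma(x))\leqslant D_f(q,x)\tag{2.4}$$
*for every maximal monotone $B$, every $q\in(A+B)^{-1}0$ and every $x\in E$. In this case $A$ is monotone and continuous, and for $p,x,t$ as in (2.2),*
$$\|Ax-Ap\|\leqslant2\kappa\,\omega(t).\tag{2.5}$$

*Proof.* Assume (2.3) and put $y=\mathrm{Res}^f_{\gamma B}\circ A^f_\gamma(x)$. The monotonicity of $B$ and (2.1) give
$$0\leqslant\langle y-q,\nabla f(x)-\nabla f(y)\rangle+\gamma\langle q-y,Ax-Aq\rangle\leqslant D_f(q,x)-D_f(q,y).$$

Conversely, fix $q$ and apply (2.4) to the constant operator $B\equiv-Aq$. It shows that $x'=\nabla f^*(\nabla f(x)-\gamma(Ax-Aq))$ satisfies $D_f(q,x')\leqslant D_f(q,x)$. Expanding the distances, we find that for every $y$,
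$$D_f(y,x)-\gamma\langle q-y,Ax-Aq\rangle=D_f(y,x')+D_f(q,x)-D_f(q,x')\geqslant0.$$

Taking $y=x$ in (2.3) proves monotonicity. Finally,
$$\gamma\|Ax-Aq\|\leqslant\|\nabla f(x)-\nabla f(q)\|+\|\nabla f(x')-\nabla f(q)\|.$$
Since $D_f(q,x')\leqslant D_f(q,x)$, this gives (2.5), and by (F1)–(F3) it also gives continuity at $q$. $\square$

## 3. Main results

The upper bounds are proved under the following hypotheses.

**Assumption 3.1.**

(i) $E$ is a real reflexive Banach space and $f$ is a kernel on $E$.

(ii) $A$ satisfies (2.3), $B$ is maximal monotone, and $0<\lambda\leqslant1/(2\kappa)$.

(iii) $Z=(A+B)^{-1}0$ is nonempty.

Given $u\in E$, we put $z=P^f_Z(u)$, which is well defined by Lemma 2.3 and (F5). We fix $R>0$ with $D_f(z,u)\leqslant R$, and a modulus $\omega$ of $f$ on the bounded set $X=\{p\colon D_f(z,p)\leqslant R\}$.

### 3.1. Strong convergence theorem

For $\alpha\in[0,\frac12]$ and $s\in E^*$, define
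$$M_{\alpha,s}=\lambda(A+B)+\alpha\nabla f-s,\qquad T_{\alpha,s}x=(\nabla f+\lambda B)^{-1}\big(s+(1-\alpha)\nabla f(x)-\lambda Ax\big).$$
Computing $T_{\alpha,s}x$ takes one evaluation of $A$ and one of $\mathrm{Res}^f_{\lambda B}$. If $\alpha>0$, then $M_{\alpha,s}$ has exactly one zero by (F4) and (F5), and this zero is a fixed point of $T_{\alpha,s}$.

**Lemma 3.2.** *Let Assumption 3.1 hold, let $0\leqslant\alpha'\leqslant\alpha\leqslant\frac12$, and let $s=s'+\sum_i\nu_i\nabla f(a_i)$, where the finitely many $\nu_i\geqslant0$ sum to $\alpha-\alpha'$. If $0\in M_{\alpha',s'}q$, then*
$$D_f(q,T_{\alpha,s}x)\leqslant(1-\alpha)D_f(q,x)+\sum_i\nu_iD_f(q,a_i)\quad\forall\,x\in E.\tag{3.1}$$

*Proof.* Put $y=T_{\alpha,s}x$. Then
$$s+(1-\alpha)\nabla f(x)-\lambda Ax-\nabla f(y)\in\lambda By,\qquad s'-\alpha'\nabla f(q)-\lambda Aq\in\lambda Bq.$$
The difference of these two vectors is
$$(1-\alpha)(\nabla f(x)-\nabla f(y))+\alpha'(\nabla f(q)-\nabla f(y))+\sum_i\nu_i(\nabla f(a_i)-\nabla f(y))-\lambda(Ax-Aq),$$
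and its pairing with $y-q$ is nonnegative. The coefficients $1-\alpha$, $\alpha'$ and $\nu_i$ sum to one. Applying (2.1) and dropping nonpositive terms, we obtain
$$D_f(q,y)\leqslant(1-\alpha)D_f(q,x)+\sum_i\nu_iD_f(q,a_i)-(1-\alpha)D_f(y,x)+\lambda\langle q-y,Ax-Aq\rangle.\tag{3.2}$$
Now use (2.3) and $\lambda\kappa\leqslant\frac12\leqslant1-\alpha$. $\square$

**Algorithm 3.3.** Let $u\in E$, $N\geqslant1$ and $K=\lfloor\log_2N\rfloor$. Choose positive weights $\theta_0,\dots,\theta_K$, possibly depending on $N$, such that $\sum_k\theta_k\leqslant1$ and $2^k/\theta_k$ is nondecreasing. Put
$$\beta=\frac1{2\sqrt N},\qquad\alpha_k=\min\Big\{\frac12,\frac{2^k}{\theta_kN}\Big\},\qquad n_k=\Big\lceil\frac{2^k}{\alpha_k}\Big\rceil,\qquad\alpha_{-1}=0,\quad s_{-1}=0.$$

*Step 1.* Compute $y_0=(T_{\beta,\beta\nabla f(u)})^Nu$.

*Step 2.* For $k=0,\dots,K$, compute
$$s_k=s_{k-1}+(\alpha_k-\alpha_{k-1})\nabla f(y_k),\qquad y_{k+1}=(T_{\alpha_k,s_k})^{n_k}y_k.$$

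*Step 3.* Put $\xi_N=s_K+(1-\alpha_K)\nabla f(y_{K+1})-\lambda Ay_{K+1}$ and return
$$x_N=(\nabla f+\lambda B)^{-1}\xi_N,\qquad v_N=Ax_N+\lambda^{-1}(\xi_N-\nabla f(x_N))\in(A+B)x_N.$$

Since $n_k\leqslant\theta_kN+2^{k+1}$, we have $\sum_kn_k\leqslant5N-2$. Thus each of $A$ and $\mathrm{Res}^f_{\lambda B}$ is evaluated at most $6N$ times.

**Theorem 3.4.** *Let Assumption 3.1 hold and let $x_N,v_N$ be given by Algorithm 3.3.*

(i) *The sequence $\{x_N\}$ converges strongly to $z=P^f_Z(u)$.*

(ii) *There are numbers $R_N\in[0,D_f(z,u)]$ with $R_N\to0$ such that*
$$\lambda\|v_N\|\leqslant\frac{10}N\sum_{k=0}^K\frac{2^k}{\theta_k}\,\omega(\delta_kR_N).\tag{3.3}$$

(iii) *For the weights $\theta_k=\sqrt{2^k\omega(\delta_kR)}/S_N$, we have*
$$\lambda\|v_N\|\leqslant10\rho(N)\to0.$$
*If in addition (1.5) holds, then $\rho(N)=O(1/N)$ and $\|v_N\|=o(1/N)$.*

*Proof.* We first study Step 1. Put $R_N=D_f(z,y_0)$. Lemma 3.2 with $\alpha'=0$, $s'=0$ and $q=z$ gives $R_N\leqslant D_f(z,u)$ by induction.

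Let $q_N$ be the zero of $M_{\beta,\beta\nabla f(u)}$, so that
$$\lambda^{-1}\beta(\nabla f(u)-\nabla f(q_N))\in(A+B)q_N.\tag{3.4}$$
Monotonicity and (2.1) yield
$$D_f(z,q_N)+D_f(q_N,u)\leqslant D_f(z,u).\tag{3.5}$$
Hence $\{q_N\}$ is bounded and the left side of (3.4) tends to zero. By (F5), all weak cluster points of $\{q_N\}$ lie in $Z$. Weak lower semicontinuity and the definition of $z$ then give $\liminf_ND_f(q_N,u)\geqslant D_f(z,u)$. So $q_N\to z$ by (3.5) and (F2). Lemma 3.2 with an empty sum gives
$$D_f(q_N,y_0)\leqslant(1-\beta)^ND_f(q_N,u)\leqslant e^{-\sqrt N/2}R.$$
Therefore $y_0\to z$ and $R_N\to0$ as $N\to\infty$.

We turn to Steps 2 and 3, with $N$ fixed. Write $\nu_k=\alpha_k-\alpha_{k-1}\geqslant0$ and $M_k=M_{\alpha_k,s_k}$. Let $p_{-1}=z$, which is a zero of $M_{-1}$, and let $p_k$ be the zero of $M_k$ for $0\leqslant k\leqslant K$. Put $d_k=D_f(p_{k-1},y_k)$ for $0\leqslant k\leqslant K+1$. We claim that
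$$D_f(p_{k-1},x)\leqslant d_k\quad\text{for every iterate } x \text{ from } y_k \text{ onwards, including } x_N.\tag{3.6}$$
Indeed, each step after $y_k$ applies some $T_{\alpha_j,s_j}$ with $s_j=s_{k-1}+\sum_{i=k}^j\nu_i\nabla f(y_i)$, where the points $y_i$ have already been computed. For $k=K+1$ the sum is empty. In (3.1) with $q=p_{k-1}$, the coefficients on the right sum to $1-\alpha_{k-1}\leqslant1$, so (3.6) follows by induction.

For $k=0$, (3.6) gives $D_f(z,x_N)\leqslant R_N$. This proves (i) by (F2) and (F3). Also, (3.1) with $q=z$ and the fixed point $x=p_k$ gives
$$\alpha_kD_f(z,p_k)\leqslant\sum_{i=0}^k\nu_iD_f(z,y_i)\leqslant\alpha_kR_N.$$
Thus every $p_k$ lies in $X$.

Next we show that $D_f(p_k,y_k)\leqslant d_k$. If $\nu_k=0$, then $k\geqslant1$ and $p_k=p_{k-1}$. If $\nu_k>0$, we use
$$\nu_k(\nabla f(y_k)-\nabla f(p_k))\in M_{k-1}p_k,\qquad0\in M_{k-1}p_{k-1}.$$
Monotonicity and (2.1) give $D_f(p_{k-1},p_k)+D_f(p_k,y_k)\leqslant d_k$, as required. Lemma 3.2 with $q=p_k$ now yields
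$$d_{k+1}\leqslant(1-\alpha_k)^{n_k}D_f(p_k,y_k)\leqslant2^{-2^k}d_k.$$
Since $d_0=R_N$, we conclude that $d_k\leqslant\delta_kR_N$.

By (3.6), both $y_k$ and $x_N$ may be compared with $p_{k-1}$ in (2.2). Hence
$$\|\nabla f(y_k)-\nabla f(x_N)\|\leqslant2\omega(\delta_kR_N),\quad0\leqslant k\leqslant K+1.$$
In the same way, (2.5) gives $\lambda\|Ax_N-Ay_{K+1}\|\leqslant2\omega(\delta_{K+1}R_N)$. By Step 3,
$$\lambda v_N=\sum_{k=0}^K\nu_k(\nabla f(y_k)-\nabla f(x_N))+(1-\alpha_K)(\nabla f(y_{K+1})-\nabla f(x_N))+\lambda(Ax_N-Ay_{K+1}).$$
It follows that
$$\lambda\|v_N\|\leqslant2\sum_{k=0}^K\alpha_k\,\omega(\delta_kR_N)+4\omega(\delta_{K+1}R_N).\tag{3.7}$$
Since $\alpha_k\leqslant2^k/(\theta_kN)$ and $2^K/(\theta_KN)>\frac12$, this proves (ii).

For (iii), put $a_k=\sqrt{2^k\omega(\delta_kR)}$. The weights are admissible because $2^k/\theta_k=S_N\sqrt{2^k/\omega(\delta_kR)}$ increases with $k$. Inequality (3.3) becomes
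$$\lambda N\|v_N\|\leqslant10S_N\sum_{k=0}^Ka_k\frac{\omega(\delta_kR_N)}{\omega(\delta_kR)}\leqslant10S_N^2.\tag{3.8}$$
As $a_k=o(2^{k/2})$, we have $S_N=o(\sqrt N)$, so $\rho(N)\to0$.

The substitution $t=2^{-\tau}R$ and Cauchy's condensation test show that (1.5) is equivalent to $\sum_ka_k<\infty$; here we use $\delta_{k+1}\leqslant2^{-2^k}\leqslant\delta_k$. In that case $\{S_N\}$ is bounded, and the sum in (3.8) tends to zero by dominated convergence. $\square$

**Remark 3.5.** The budget $N$ need not be known in advance. Run the algorithm successively for $N=1,2,4,\dots$ After $n\geqslant6$ evaluations, the last completed run has $n/24\leqslant N\leqslant n$, and therefore $\rho(N)\leqslant24\rho(n)$.

For moduli of power type, the weights can be chosen independently of $\omega$ and $R$.

**Corollary 3.6.** *Let $E$ be $r$-uniformly convex and $q$-uniformly smooth, where $1<q\leqslant2\leqslant r$; for instance, let $E=L^p$ with $1<p<\infty$. Let $f=\frac12\|\cdot\|^2$ and let Assumption 3.1 hold. If $\theta_k=2^{-k-1}$, then $x_N\to P^f_Z(u)$ and $\|v_N\|=o(1/N)$.*

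*Proof.* On bounded sets we have $D_f(x,y)\geqslant c\|x-y\|^r$ and $\|\nabla f(x)-\nabla f(y)\|\leqslant C\|x-y\|^{q-1}$ with positive constants $c,C$ [25]. By (F3), we may take $\omega(t)=Lt^\eta$ with $\eta=(q-1)/r$. Then (3.3) gives
$$\lambda N\|v_N\|\leqslant20LR_N^\eta\sum_{k=0}^\infty4^k\delta_k^\eta\to0.\qquad\square$$

When $r=2$, case (b) after Definition 2.2 shows that this corollary covers every inverse strongly monotone $A$, for sufficiently small $\lambda$.

If Tseng's correction [24] is added, cocoercivity can be replaced by the relative Lipschitz condition of Cohen, Sidford and Tian [8].

**Theorem 3.7.** *In Assumption 3.1, replace (2.3) by the requirement that $A$ is monotone and continuous and satisfies*
$$\langle y-w,Ay-Ax\rangle\leqslant\kappa\big(D_f(y,x)+D_f(w,y)\big)\quad\forall\,w,x,y\in E.$$
*In Steps 1 and 2, replace each $T=T_{\alpha,s}$ by $\widetilde Tx=\nabla f^*(\nabla f(Tx)-\lambda(ATx-Ax))$. Then all conclusions of Theorem 3.4 hold, and $A$ is evaluated at most $12N$ times.*

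*Proof.* In the setting of Lemma 3.2, put $y=Tx$ and $w=\widetilde Tx$. Inequality (3.2) did not use (2.3), and (2.1) gives
$$D_f(q,w)=D_f(q,y)-D_f(w,y)+\lambda\langle q-w,Ay-Ax\rangle.$$
When these two relations are added, the terms containing $A$ sum to
$$\lambda\langle q-y,Ay-Aq\rangle+\lambda\langle y-w,Ay-Ax\rangle\leqslant\tfrac12D_f(y,x)+\tfrac12D_f(w,y).$$
So (3.1) holds for $\widetilde T$, even with $\frac12D_f(w,y)$ added on the left. The zero of $M_{\alpha,s}$ is also fixed by $\widetilde T$.

Hence the distance estimates in the proof of Theorem 3.4 hold with $w_N=\widetilde T_{\alpha_K,s_K}y_{K+1}$ in place of $x_N$, and
$$D_f(z,w_N)+\tfrac12D_f(w_N,x_N)\leqslant R_N.$$
By (F2) and (F3), $x_N\to z$. Finally, $\lambda v_N=s_K+(1-\alpha_K)\nabla f(y_{K+1})-\nabla f(w_N)$, which gives (3.7). The rest of the proof is unchanged. $\square$

### 3.2. Optimality theorem

The lower bound holds already for $A=0$ and $u=0$. A *deterministic method with $N$ evaluations* knows $E$, $f$, $\lambda$, $\omega$ and $R$. It evaluates $\mathrm{Res}^f_{\lambda B}$ at $N$ successively chosen points and then returns a point of $E$. Each choice may depend arbitrarily on the earlier answers.

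**Theorem 3.8.** *There is an absolute constant $c>0$ with the following property. Let $\lambda,R>0$ and $N\geqslant1$. Let $\omega\colon(0,R]\to(0,\infty)$ be nondecreasing, with $\omega(0+)=0$ and $\omega(t)/\sqrt t$ nonincreasing. Then there are a finite-dimensional normed space $E$ and a kernel $f$ such that:*

(i) *$\omega$ is a modulus of $f$ on the whole of $E$;*

(ii) *for every deterministic method with $N$ evaluations, there is a maximal monotone $B$ having a zero $\bar z$ with $D_f(\bar z,0)\leqslant R$, for which the returned point $x$ satisfies*
$$\lambda\|v\|\geqslant c\rho(N)\quad\forall\,v\in Bx.$$

*Proof.* We may assume that $\lambda=R=1$. The general case follows from the construction for $t\mapsto\omega(Rt)$ by multiplying $f$ by $R$, the operator $B$ by $R/\lambda$, and the dual norm by $1/R$.

*Parameters.* Let $K=\lfloor\log_2N\rfloor$ and $t_k=\delta_{k+4}$. Put
$$r_k=\omega(t_k)-\omega(t_{k+1})\ \ (0\leqslant k<K),\qquad r_K=\omega(t_K),\qquad b_k=\sqrt{2^kr_k},\qquad b=\sum_{k=0}^Kb_k>0.$$
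Since $\sqrt{\omega(t_k)}\leqslant\sum_{j=k}^K\sqrt{r_j}$, we have
$$S':=\sum_{k=0}^K\sqrt{2^k\omega(t_k)}\leqslant4b.$$
The terms of $S_N$ with $k\geqslant4$ sum to at most $4S'$. Those with $k\leqslant3$ sum to at most $8\sqrt{\omega(1)}\leqslant128S'$, because $\omega(1)\leqslant\omega(t_0)/\sqrt{t_0}\leqslant2^8\omega(t_0)$. Hence
$$S_N\leqslant528\,b.\tag{3.9}$$

Let $I$ be the set of $k\in\{0,\dots,K\}$ for which $8Nb_k/(2^kb)\geqslant\max\{1,4^{-k}N\}$. Then
$$\sum_{k\notin I}b_k\leqslant\frac b8\sum_{k=0}^K\Big(\frac{2^k}N+2^{-k}\Big)\leqslant\frac b2.\tag{3.10}$$
For $k\in I$, put $m_k=\lceil8Nb_k/(2^kb)\rceil$. Then
$$m_k\geqslant4^{-k}N,\qquad\frac{8Nb_k}b\leqslant2^km_k\leqslant\frac{16Nb_k}b\leqslant16N.\tag{3.11}$$

*The forest.* For each nonempty $F\subset I$, with $k=\max F$, take a path $\Gamma_F$ of $2^km_k$ nodes. Divide it into $2^k$ consecutive *windows of type $k$*, each with $m_k$ nodes, and label them $\ell=2^k,\dots,2^{k+1}-1$ in this order. The first node of $\Gamma_F$ is a root if $F=\{k\}$. Otherwise, its parent is the last node of $\Gamma_{F\setminus\{k\}}$.

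Let $\mathcal V$ be the set of all nodes, and let $i^-$ denote the parent of $i$. Roots have depth $1$, so the last node of $\Gamma_F$ has depth $\sum_{k\in F}2^km_k$.

Give each node $i$ in a window with label $\ell$ the weight $h_i=8^{-\ell-1}/N$. At most $2^k$ sets $F$ have maximum $k$. Thus (3.11) shows that, for every window $W$ of type $k$,
$$\sum_{i\in\mathcal V}h_i\leqslant16\sum_{\ell\geqslant1}8^{-\ell-1}<1,\qquad\sum_{i\in W}h_i\geqslant4^{-k}8^{-2^{k+1}}\geqslant4^kt_k.\tag{3.12}$$

*The space and the kernel.* As vector spaces, let $E=E^*=(\mathbb R^{N+2})^{\mathcal V}$, with the pairing $\langle x,\xi\rangle=\sum_ih_i\,x_i\cdot\xi_i$. Write $|\cdot|$ for the Euclidean norm and $|x|_h^2=\sum_ih_i|x_i|^2$. We equip $E^*$ with the norm
$$\|\xi\|=\frac1{12}\sum_{k\in I}r_k\max_{W\text{ of type }k}\frac1{m_k}\sum_{i\in W}|\xi_i|,\tag{3.13}$$
and $E$ with the norm dual to it.

Choose $C$ with $\|\xi\|\leqslant C|\xi|_h$ on $E^*$ and put $\Lambda=8C^2/\omega(1)^2$. Let $P$ project every component onto the Euclidean unit ball. Define
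$$g(\xi)=\tfrac12|\xi|_h^2+\tfrac\Lambda2|\xi-P\xi|_h^2,\qquad f=g^*.$$
Both functions are strongly convex with Lipschitz gradients, so $f$ is a kernel.

We have $\nabla g(\xi)=\xi+\Lambda(\xi-P\xi)$. Hence $\nabla f$ acts componentwise and sends $\tau e$, for a unit vector $e$, to $\psi(\tau)e$. Here $\psi$ is an increasing homeomorphism of $\mathbb R$ with $\psi(\tau)=\tau$ on $[-1,1]$. Moreover, $D_f(x,0)=\frac12|x|_h^2$ whenever $|x_i|\leqslant1$ for all $i$.

To prove (i), let $D_f(p,x)\leqslant t\leqslant1$, $\xi=\nabla f(x)$ and $\eta=\nabla f(p)$. Put $\zeta=P\xi-P\eta$ and $\zeta'=\xi-\eta-\zeta$. The function $\xi\mapsto\frac12|\xi-P\xi|_h^2$ is convex, and its gradient $\xi-P\xi$ is $1$-Lipschitz for $|\cdot|_h$. Therefore
$$t\geqslant D_f(p,x)=D_g(\xi,\eta)\geqslant\tfrac12|\xi-\eta|_h^2+\tfrac\Lambda2|\zeta'|_h^2.$$
This gives $\|\zeta'\|\leqslant\frac12\omega(1)\sqrt t\leqslant\frac12\omega(t)$. It also gives $|\zeta|_h^2\leqslant2t$, while $|\zeta_i|\leqslant2$ for all $i$. The weights are constant on each window, so the Cauchy–Schwarz inequality and (3.12) yield
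$$\frac1{m_k}\sum_{i\in W}|\zeta_i|\leqslant2\min\big\{1,\,2^{-k}\sqrt{t/t_k}\big\}$$
for every window $W$ of type $k$.

The sum of the $r_k$ with $t_k\leqslant t$ telescopes to at most $\omega(t)$. If $t_k>t$, then $r_k\sqrt{t/t_k}\leqslant\omega(t_k)\sqrt{t/t_k}\leqslant\omega(t)$. Thus $\|\zeta\|\leqslant\frac1{12}(2+4)\omega(t)$, and $\|\xi-\eta\|\leqslant\omega(t)$. This proves (i).

*The operators.* Let $\chi$ be the projection of $\mathbb R$ onto $[0,1]$. Define $\Phi\colon\mathbb R^{\mathcal V}\to[0,1]^{\mathcal V}$ by
$$\Phi_i(\sigma)=\begin{cases}1&\text{if } i\text{ is a root},\\ \chi(2\sigma_{i^-})&\text{if } i\text{ is the first node of a window and not a root},\\ \chi(\sigma_{i^-})&\text{otherwise}.\end{cases}$$
A node that is not last in its window has one child, of the same weight. The children of the last node $j$ of a window lie in windows with distinct larger labels, so their total weight is at most $h_j/7$. It follows that $\Phi$ is nonexpansive for $|\cdot|_h$.

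Given unit vectors $e_i\in\mathbb R^{N+2}$, define $B$ by declaring that $v\in Bx$ if and only if there is $\sigma\in\mathbb R^{\mathcal V}$ with
$$x_i=\tfrac12(\sigma_i+\Phi_i(\sigma))\,e_i,\qquad v_i\cdot e_i=\tfrac12(\sigma_i-\Phi_i(\sigma))\quad\forall\,i\in\mathcal V.\tag{3.14}$$
For two such pairs,
$$4\langle x-x',v-v'\rangle=|\sigma-\sigma'|_h^2-|\Phi(\sigma)-\Phi(\sigma')|_h^2\geqslant0,$$
so $B$ is monotone. The choice $\sigma\equiv1$ gives the zero $\bar z=(e_i)_i$, and $D_f(\bar z,0)\leqslant1$ by (3.12).

With $x$ as in (3.14), the inclusion $\xi\in\nabla f(x)+Bx$ amounts to
$$\xi_i\cdot e_i=\psi\big(\tfrac12(\sigma_i+\Phi_i(\sigma))\big)+\tfrac12(\sigma_i-\Phi_i(\sigma))\quad\forall\,i\in\mathcal V.\tag{3.15}$$
Since $\Phi_i$ depends only on the parent coordinate, these equations can be solved uniquely in order of increasing depth. Hence $B$ is maximal by (F4). Moreover, because $\Phi_i\in[0,1]$, the solution satisfies
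$$\xi_i\cdot e_i=0\ \Longrightarrow\ \sigma_i=0.\tag{3.16}$$

*Choice of the vectors $e_i$.* Represent the queries of the method by their images $\xi^1,\dots,\xi^N$ under $\nabla f$. When $\xi^n$ is submitted, choose $e_i$ orthogonal to $\xi^1_i,\dots,\xi^n_i$ at every node of depth $n$. When the output $x$ is returned, choose $e_i$ orthogonal to $\xi^1_i,\dots,\xi^N_i,x_i$ at every node of depth greater than $N$. This is possible in $\mathbb R^{N+2}$.

These choices are consistent. By (3.16), the solution of (3.15) for $\xi^n$ has $\sigma_i=0$ at all depths at least $n$. The answer therefore vanishes at all depths greater than $n$, and it depends only on vectors that have already been chosen.

*The residual.* Let $x$ be the output, let $v\in Bx$, and let $\sigma$ be as in (3.14). Since $x_i\cdot e_i=0$ at depths greater than $N$, we have
$$\sigma_i=-\Phi_i(\sigma)\leqslant0\quad\text{at every node of depth greater than } N.\tag{3.17}$$

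Start with $F=\emptyset$ and inspect the elements $k\in I$ in increasing order. If $\sigma_i\geqslant\frac12$ at the last node $i$ of $\Gamma_{F\cup\{k\}}$, add $k$ to $F$. Otherwise, leave $F$ unchanged. By construction, $\Phi_i(\sigma)=1$ at the first node of every inspected path.

Suppose that $k$ is not added. Let $W$ be the first window of the inspected path whose last node $j$ has $\sigma_j<\frac12$. Then $\Phi_i(\sigma)=1$ at the first node of $W$. Applying the inequality $\chi(\sigma_i)\geqslant\Phi_i(\sigma)-|\sigma_i-\Phi_i(\sigma)|$ successively along $W$, we obtain
$$\tfrac12>\chi(\sigma_j)\geqslant1-\sum_{i\in W}|\sigma_i-\Phi_i(\sigma)|\geqslant1-2\sum_{i\in W}|v_i|.$$
So $\sum_{i\in W}|v_i|\geqslant\frac14$. For the final set $F$, (3.13) and (3.11) now give
$$\|v\|\geqslant\frac1{48}\sum_{k\in I\setminus F}\frac{r_k}{m_k}\geqslant\frac{b}{768N}\sum_{k\in I\setminus F}b_k.$$

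By (3.17), $\sum_{k\in F}2^km_k\leqslant N$. Hence $\sum_{k\in F}b_k\leqslant b/8$ by (3.11), and $\sum_{k\in I\setminus F}b_k\geqslant3b/8$ by (3.10). Therefore $\|v\|\geqslant b^2/(2048N)$, and (ii) follows from (3.9). $\square$

Since $\rho(6N)\geqslant\rho(N)/6$, Theorems 3.4 and 3.8 give the following result.

**Corollary 3.9.** *Let $\lambda,R,\omega$ be as in Theorem 3.8. Consider all spaces, kernels and problems satisfying Assumption 3.1 with these data. Among deterministic methods that evaluate $A$ and $\mathrm{Res}^f_{\lambda B}$ at most $6N$ times each, the optimal worst-case residual is $\rho(N)/\lambda$, up to absolute constants. It is $O(1/N)$ if and only if (1.5) holds.*

The space in Theorem 3.8 depends on $N$. Corollary 3.9 therefore concerns the class of all kernels with a given modulus, and an individual kernel may allow a faster rate.

## 4. Some applications

### 4.1. Zeros of Bregman inverse strongly monotone mappings

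When $B=0$, the operator class of [23] needs no change.

**Theorem 4.1.** *Let $f$ be a kernel on a reflexive Banach space $E$, and let $A\colon E\to E^*$ be Bregman inverse strongly monotone with $Z=A^{-1}0\neq\emptyset$. Let $u,z,R,\omega$ be as in Section 3. With at most $6N$ evaluations of $A$, one can compute points $\tilde x_N$ such that*
$$\tilde x_N\to P^f_Z(u),\qquad\|A\tilde x_N\|\leqslant10\rho(N).$$
*Under (1.5), $\|A\tilde x_N\|=o(1/N)$. If $\omega(t)/\sqrt t$ is nonincreasing, then $\rho(N)$ is the optimal order for deterministic methods, in the worst case over all such $E$, $f$, $A$ and $u$.*

*Proof.* The operator $\widehat B$ with graph $\{(A^f_1x,Ax)\colon x\in E\}$ is monotone and has zero set $Z$. Since $\nabla f(A^f_1x)+Ax=\nabla f(x)$, it is maximal by (F4), and $\mathrm{Res}^f_{\widehat B}=A^f_1$.

Apply Theorem 3.4 to the pair $(0,\widehat B)$ with $\lambda=1$ and the weights in (iii), and put $\tilde x_N=\nabla f^*(\xi_N)$. Then $A\tilde x_N=v_N$ and $\nabla f(\tilde x_N)=\nabla f(x_N)+v_N\to\nabla f(z)$. Together with (F1), this proves the convergence and the upper bounds.

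Conversely, for maximal monotone $B$, the mapping $A=\nabla f-\nabla f\circ\mathrm{Res}^f_B$ satisfies $A^f_1=\mathrm{Res}^f_B$ and $Ax\in B(\mathrm{Res}^f_Bx)$. So it is Bregman inverse strongly monotone and has the same zeros as $B$. A method returning $\tilde x$ after $n$ evaluations of $A$ gives a method returning $\mathrm{Res}^f_B\tilde x$ after $n+1$ resolvent evaluations. Theorem 3.8 provides an instance with $\|A\tilde x\|\geqslant c\rho(n+1)\geqslant\frac c2\rho(n)$. $\square$

### 4.2. Variational inequality and equilibrium problems

Let $f$ be a kernel and let $C\subset E$ be nonempty, closed and convex. We use the weights of Theorem 3.4 (iii).

**Theorem 4.2.** *Let Assumption 3.1 hold with $B$ the normal cone operator of $C$. Then $x_N\in C$, the sequence $\{x_N\}$ converges strongly to the Bregman projection of $u$ onto the solution set of the variational inequality for $A$ on $C$, and*
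$$\langle y-x_N,Ax_N\rangle\geqslant-10\lambda^{-1}\rho(N)\|y-x_N\|\quad\forall\,y\in C.$$

*Proof.* The vector $v_N-Ax_N$ is normal to $C$ at $x_N$, so $\langle y-x_N,Ax_N\rangle\geqslant\langle y-x_N,v_N\rangle$. Apply Theorem 3.4. $\square$

Next, let $G\colon C\times C\to\mathbb R$ satisfy $G(x,x)=0$ and $G(x,y)+G(y,x)\leqslant0$. Suppose that $G$ is upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second. Define
$$B_Gx=\{v\in E^*\colon G(x,y)\geqslant\langle y-x,v\rangle\ \ \forall\,y\in C\}\quad(x\in C),$$
with $B_Gx=\emptyset$ outside $C$. By [20], Proposition 4.2, $B_G$ is maximal monotone. Its zero set is the set $\mathrm{EP}(G)$ of equilibrium points. Theorem 3.4 with $A=0$ and $B=B_G$ gives the following result.

**Theorem 4.3.** *If $\mathrm{EP}(G)\neq\emptyset$ and $\lambda>0$, then $x_N\to P^f_{\mathrm{EP}(G)}(u)$ and*
$$G(x_N,y)\geqslant-10\lambda^{-1}\rho(N)\|y-x_N\|\quad\forall\,y\in C.$$

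## 5. Examples

The first example shows why the hypothesis on $A$ in [23], Theorem 3.7, cannot be kept for general $B$.

**Example 5.1.** Let $E=\mathbb R^2$ and $f(a,b)=\frac14a^4+\frac12b^2$. Let $s=s(a,b)$ be the real solution of $s^3+s=a^3+b$, and define
$$A(a,b)=\nabla f(a,b)-\nabla f(s,s)=(b-s)(-1,1),\qquad B\equiv(1,-1).$$
Then $A^f_1(a,b)=(s,s)$, and the values of $A$ are orthogonal to the diagonal. So $A$ is Bregman inverse strongly monotone. The operator $B$ is maximal monotone, and
$$(A+B)^{-1}0=\{((s^3-1)^{1/3},\,s+1)\colon s\in\mathbb R\}$$
is a nonconvex curve.

For every $\lambda>0$, the map $\mathrm{Res}^f_{\lambda B}\circ A^f_\lambda$ preserves $a^3+b$, which is the sum of the coordinates of $\nabla f(a,b)$. If $u=x_1=0$, all iterates of (1.3) therefore satisfy $a^3+b=0$. The only solution with this property is $(-1,1)$, and $D_f((-1,1),0)=\frac34$.

However, $(-2^{1/3},0)$ is also a solution, and $D_f((-2^{1/3},0),0)=2^{-2/3}<\frac34$. Thus (1.3) does not converge to a solution nearest to $u$, for any choice of $\lambda$, $\alpha_n$ and $\beta_n$.

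**Example 5.2.** For $\gamma>0$, let $\omega(t)=(2\gamma+\ln(R/t))^{-\gamma}$. Then $\omega(t)/\sqrt t$ is nonincreasing and $\omega(\delta_kR)$ has order $2^{-k\gamma}$. Corollary 3.9 gives the following orders as $N\to\infty$, with constants depending on $\gamma$ and $\lambda$.

| Exponent | Optimal worst-case residual |
|---|---|
| $\gamma>1$ | $1/N$ |
| $\gamma=1$ | $(\ln N)^2/N$ |
| $0<\gamma<1$ | $N^{-\gamma}$ |

## 6. Conclusions

For relatively cocoercive forward operators, Algorithm 3.3 achieves the strong convergence sought in [23], together with an explicit residual bound for every kernel in the sense of Section 2. With Tseng's correction, the same bound holds for continuous, monotone, relatively Lipschitz operators. When $\omega(t)/\sqrt t$ is nonincreasing, the bound is optimal for deterministic methods with a fixed resolvent over the class of all kernels with modulus $\omega$. Condition (1.5) then determines exactly when that class admits the Hilbert space rate.
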